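\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bO}{\bar O}
\newcommand{\bP}{\bar\Psi}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}

\title{Estimability and Exact Minimax Estimation of Data-Dependent Causal Effects from a Single Randomized Time-Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed over $N$ time points, that its treatments are randomized with known and possibly response-adaptive probabilities, and that nothing is assumed about how it responds. Van der Laan and Malenica proposed time averages of context-specific causal effects as targets of inference for a single time-series. We determine which such parameters can be estimated, allowing arbitrary interventions, arbitrary contrasts, and overlapping horizons of any length. The answer is given by the value $\Gamma$ of an optimal stopping problem that involves only the design and the parameter. The minimax mean absolute error lies between $\Gamma/12$ and $4\sqrt\Gamma$, and neither exponent can be improved. Uniformly consistent estimation is therefore possible if and only if $\Gamma\to0$, and one estimator with no tuning parameters achieves it whenever it is possible. We then consider parameters defined by a Bellman recursion, which include all block-wise counterfactual means and contrasts as well as discounted long-term outcomes. For these we find the minimax exponential risk exactly, at every $N$: it is a weighted Hellinger affinity between two response mechanisms. We deduce that Le Cam's two-point bound gives their minimax rate under every design. Without the recursion, that bound can be off by a power of $N$. Applications include the exact positivity condition for adaptive trials within one unit, and the sharp horizon beyond which the effect of a stochastic intervention cannot be learned.
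\end{abstract}

\section{Introduction}
\subsection{Motivation}

An N-of-1 or micro-randomized trial follows a person for a long time and randomizes treatment repeatedly. The randomization probabilities are known. Little else is: the person may drift, habituate, or be changed permanently by one early treatment. In an ordinary trial, known probabilities suffice for valid inference on the average effect. We ask what they suffice for when there is only one unit.

Van der Laan and Malenica \cite{vdlm} raised this question and proposed a class of targets. They divide the series into blocks, define a causal effect within each block given the context in which it starts, and average over blocks. The average is data-dependent, and under conditional stationarity and regularity conditions their targeted maximum likelihood estimator (TMLE) has a martingale approximation. They contrast these targets with marginal effects, whose estimation relies on learning the dynamics, and they regard their own approach as suited only to short-term outcomes.

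This leaves the boundary of robust estimation unknown. Must the target be data-dependent? How far ahead may the outcome lie? How little may an adaptive design explore? When an effect can be estimated, what is the best possible accuracy?

Our first result answers the first three questions with a single criterion. At time $t$, some of the causal questions asked so far still await their outcomes. Weight them by inverse probabilities, and let $\Delta(t)$ be the width of the no-assumption bounds on their total. Let $\Gamma$ be the largest expected value of $\Delta(\tau)$ over stopping times $\tau$ and response mechanisms. Theorem~\ref{thm:main} shows that the minimax mean absolute error $R$ satisfies
\[
\Gamma/12\ \le\ R\ \le\ 4\sqrt\Gamma
\]
for every design and every bounded average of context-specific counterfactual means or contrasts.

Our second result answers the last question for parameters defined by a Bellman recursion. These include the counterfactual means and contrasts in all three applications of \cite{vdlm}. Theorem~\ref{thm:exact} gives their minimax exponential risk as an identity, and Theorem~\ref{thm:rate} gives their minimax rate. The obstacle is that the target is random and is not linear in the law of the data. The proof rests on a change of variables under which the problem becomes convex.

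\subsection{Brief review of relevant literature}

The framework of \cite{vdlm} was developed further for adaptive designs in \cite{mbv}, and related methods for connected units appear in \cite{bibaut}. Bojinov and Shephard \cite{bs} estimate lagged effects, conditional on past treatments, using the randomization alone. Waudby-Smith et al.\ \cite{ws} give confidence sequences for running averages of one-step policy values, without stationarity or bounded weights. These works give sufficient conditions for particular targets. To our knowledge, no necessary and sufficient condition was available.

Optimality theory for long-term effects has used structure in the dynamics. Kallus and Uehara \cite{ku} obtain efficient estimators from one Markov trajectory, and Hu and Wager \cite{hw} obtain minimax rates under mixing with a hidden state. Lee and Ma \cite{lm} give local minimax bounds for a fixed one-step functional with adaptively collected data. In the design-based literature, Basse and Airoldi \cite{ba} show that arbitrary interference rules out consistent estimation of the global effect, and minimax theories for finite populations have recently appeared \cite{khs,ka,sdt}. In our setting the responses are random, and both the design and the target may adapt to them.

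The closest precedents for Theorem~\ref{thm:exact} concern linear functionals on convex models. Donoho and Liu \cite{dl} showed that a Hellinger modulus determines their minimax rates. Juditsky and Nemirovski \cite{jn} gave a finite-sample version, through a saddle point of exponential moments that we also use. Polyanskiy and Wu \cite{pw} cover additive functionals of independent, non-identically distributed observations. In these results the target is non-random, and the required convexity is part of the formulation.

Our first estimator combines augmented inverse probability weighting \cite{rrz} with worst-case bounds in the manner of Manski \cite{manski}. Two of our proofs adapt the energy inequality and the John--Nirenberg argument from martingale theory \cite{garsia}. The change of variables in Section~\ref{sec:exact} is a path-space version of the follow-on weighting of Sutton, Mahmood and White \cite{smw}.

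\subsection{Overview of the article}

Section~\ref{sec:general} formulates the problem and defines $\Gamma$ and the estimator. Section~\ref{sec:analysis} proves the criterion. Section~\ref{sec:exact} gives the exact minimax theory for recursive parameters and shows that it does not extend to all linear ones. Section~\ref{sec:adaptive} applies the results to single time-point interventions in adaptive trials, and Section~\ref{sec:long} to multiple time-point interventions and long-term outcomes. Section~\ref{sec:disc} discusses their scope.

\section{General formulation for averages of context-specific target parameters}\label{sec:general}

\subsection{Statistical estimation problem}

{\bf Data and likelihood:}
We observe $O(t)=(A(t),L(t))$ for $t=1,\ldots,N$. The treatment $A(t)\in\mathcal A$ precedes the response $L(t)\in\cL$. Both sets are finite and $|\cL|\ge2$; no constant below depends on their sizes. In examples, $L(t)=(Y(t),W(t))$ consists of a binary outcome and covariates.

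A \emph{history} $h$ is a possible value of $\bO(t)=(O(1),\ldots,O(t))$, with length $|h|=t\in\{0,\ldots,N\}$. We write $h\preceq v$ if $h$ is a prefix of $v$, possibly $v$ itself, and $hal$ for $h$ followed by $(a,l)$. A complete history $o$, of length $N$, has probability
\[
p_q(o)=\prod_{t=1}^N g(a(t)\mid\bar o(t-1))\,q(l(t)\mid\bar o(t-1),a(t)).
\]
Here $g$ is the \emph{design} and $q$ the \emph{mechanism}. We write $P_q$ and $E_q$ for the law and expectation. Conditional expectations given $h$ or $(h,a)$ are computed from the kernels, so they are defined even at histories of probability zero. Every object may depend on $N$.

\medskip\noindent
{\bf Statistical model for time-series:}
The design is known and strictly positive, but its probabilities may be arbitrarily small. Unless stated otherwise, $q$ is unrestricted. This is the nonparametric, conditionally stationary model of \cite{vdlm} when the summary measure is one-to-one in the past, as a real-valued exponential moving average can be. Our upper bounds hold in every submodel.

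\medskip\noindent
{\bf Target parameter:}
To each history with $|h|<N$ we attach a context-specific parameter $\Psi_h(q)$, which depends only on the kernels of $q$ at histories $v\succeq h$. We set $\Psi_o=0$ for complete histories. The target is the random variable
\[
\bP(q)=\sum_{t=0}^{N-1}\Psi_{\bO(t)}(q).
\]
Averaging weights, such as $1/N$, are absorbed into $\Psi_h$. We call $\bP$ \emph{linear} if there are known functions $X_h$ with
\begin{equation}\label{linear}
\Psi_h(q)=E_q\{X_h(\bO(N))\mid h\}.
\end{equation}
By inverse probability weighting, every linear combination of $G$-computation formulas \cite{robins} started at $h$ has this form. The intervention, outcome, horizon and weight may all depend on $h$, and the horizons may overlap. A marginal parameter is the case in which only $\Psi_\emptyset$ is nonzero.

\medskip\noindent
{\bf Risk:}
Let $R=\inf_T\sup_qE_q|T-\bP(q)|$, where $T$ ranges over functions of $\bO(N)$. Let $P_q\wedge P_{q'}$ be the measure with mass function $\min(p_q,p_{q'})$, and define
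\[
\kappa(s)=\sup_{q,q'}\,(P_q\wedge P_{q'})\big(|\bP(q)-\bP(q')|>s\big).
\]
The triangle inequality gives Le Cam's two-point bounds: for all $q,q'$ and $T$,
\begin{equation}\label{lecam}
\int|\bP(q)-\bP(q')|\,d(P_q\wedge P_{q'})\le2R,\qquad
\sup_qP_q(|T-\bP(q)|>s)\ge\tfrac12\kappa(2s).
\end{equation}

\paragraph{Remark:}
Linearity is a natural restriction. Let $N\Psi_h=\psi(v)$, where $v$ is the vector of treatment-specific means of the next binary outcome. Suppose that $\psi((v+v')/2)\ne\{\psi(v)+\psi(v')\}/2$ for some $v,v'$. Draw a mechanism by choosing $v$ or $v'$ with a fair coin, independently for each time point. The data then have the same law as under the constant vector $(v+v')/2$, but the two targets have different limits. Hence no design permits uniformly consistent estimation. This excludes, for example, the mean under the unknown optimal rule, $\psi(v)=\max_av_a$. The mean under the current estimate of that rule, which is the target in \cite{vdlm}, is linear.

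\subsection{Defining the estimator}

Let $\bP$ be linear. For $|h|<N$ put $S_h=\sum_{u\preceq h}X_u(\bO(N))$, and write $S(t)=S_{\bO(t-1)}$ and $S(0)=0$. Thus $S(t)$ is the weighted estimate of all terms introduced before $A(t)$. It may involve outcomes observed after time $t$.

\medskip\noindent
{\bf Leverage:}
Define
\[
\underline S(h,a)=\min_qE_q(S_h\mid h,a),\qquad
\overline S(h,a)=\max_qE_q(S_h\mid h,a),\qquad
\Delta=\overline S-\underline S.
\]
We call $\Delta(t)=\Delta(\bO(t-1),A(t))$ the \emph{leverage} at time $t$. It is observable, and terms whose outcomes have already occurred contribute nothing to it. Let
\begin{equation}\label{gamma}
\Gamma(q)=\max_\tau E_q\Delta(\tau),\qquad\Gamma=\max_q\Gamma(q),
\end{equation}
where $\tau$ ranges over the stopping times of $(\bO(t))_t$ with values in $\{1,\ldots,N\}$.

\medskip\noindent
{\bf Augmentation by the lower bound:}
We use $\underline S$ where one would usually use an outcome regression:
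\begin{equation}\label{est}
\tilde\Psi=S(N)-\sum_{t=1}^N\Big\{\underline S(\bO(t-1),A(t))-\sum_ag(a\mid\bO(t-1))\,\underline S(\bO(t-1),a)\Big\}.
\end{equation}
The estimator $\hat\Psi$ is the projection of $\tilde\Psi$ onto $[-1,1]$. No weights are truncated and nothing is fitted.

\section{Analysis of the estimator and of the minimax risk}\label{sec:analysis}

A \emph{cut} is a stopping time $\tau\in\{1,\ldots,N\}$ for which $\{\tau\le t\}$ is determined by $(\bO(t-1),A(t))$. Its \emph{cut point} is $(\bO(\tau-1),A(\tau))$. The first lemma computes $\Gamma$ and shows that cuts suffice.

\begin{lemma}[Backward recursion]\label{lem:snell}
Let $G(o)=0$ for complete histories, and let
\[
G(h)=\sum_ag(a\mid h)\max\Big\{\Delta(h,a),\ \max_lG(hal)\Big\}.
\]
Then $\Gamma=G(\emptyset)$, and this value is attained by some mechanism and some cut.
\end{lemma}

\begin{proof}
For any $q$ and $\tau$, backward induction gives $E_q\{\Delta(\tau)\mid\bO(t)\}\le G(\bO(t))$ on $\{\tau>t\}$. Equality holds if $q$ always selects a maximizing $l$ and $\tau$ stops at the first $(h,a)$ with $\Delta(h,a)\ge\max_lG(hal)$. This $\tau$ is a cut.
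\end{proof}

For a cut $\tau$, the partial sum $\bP_\tau(q)=\sum_{t<\tau}\Psi_{\bO(t)}(q)$ is a function of $q$ and of the cut point. Two mechanisms \emph{agree before} $\tau$ if their kernels coincide at every $(h,a)$ that strictly precedes the cut. The cut point then has the same law under both.

A change of mechanism at the cut alters the later terms of $\bP$ as well as the earlier ones, and the two changes might cancel. The next lemma shows that the earlier terms must nevertheless be stable by themselves. It does not use linearity.

\begin{lemma}[Stability of partial sums]\label{lem:cut}
If $q$ and $q'$ agree before a cut $\tau$, then for all $s>0$,
\[
E_q|\bP_\tau(q)-\bP_\tau(q')|\le12R,\qquad
P_q\big(|\bP_\tau(q)-\bP_\tau(q')|>3s\big)\le6\kappa(s).
\]
\end{lemma}

\begin{proof}
We construct mechanisms $q=q_0,q_1,q_2,q_3=q'$ that all agree before $\tau$. Partition $\cL$ into nonempty sets $\cL_0$ and $\cL_1$. At a cut point $x$, a \emph{continuation on $\cL_i$} is a distribution on $\cL_i$, together with all the kernels that follow $(x,l)$ for $l\in\cL_i$.

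Choose $i$ and $j$ with $q(\cL_i\mid x)\ge1/2$ and $q'(\cL_j\mid x)\ge1/2$. Let $\xi$ be the continuation obtained by conditioning $q$ on $\cL_i$, and $\xi'$ the one obtained by conditioning $q'$ on $\cL_j$. If $i\ne j$, let both $q_1$ and $q_2$ follow $\xi$ or $\xi'$ with probability $1/2$ each. If $i=j$, fix any continuation $\zeta$ on $\cL_{1-i}$. Let $q_1$ follow $\xi$ or $\zeta$, and $q_2$ follow $\xi'$ or $\zeta$, with probability $1/2$ each.

For each $k\in\{0,1,2\}$ and each $x$, there is now a set of responses $l$ after which $q_k$ and $q_{k+1}$ coincide, and over which $\min\{q_k(l\mid x),q_{k+1}(l\mid x)\}$ sums to at least $1/2$. The complete histories through these $(x,l)$ have $P_{q_k}\wedge P_{q_{k+1}}$-measure at least $P_q(x)/2$. On them the terms with $t\ge\tau$ are the same under both mechanisms, so
\[
\bP(q_k)-\bP(q_{k+1})=\bP_\tau(q_k)-\bP_\tau(q_{k+1})=:D_k(x).
\]
Summing over $x$ gives $E_q|D_k|\le4R$, by \eqref{lecam}, and $P_q(|D_k|>s)\le2\kappa(s)$. Now sum over $k$.
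\end{proof}

The criterion requires two conditions:
\begin{enumerate}
\item[C1.] $\bP$ is linear, in the sense of \eqref{linear}.
\item[C2.] There are numbers $w(h)$ such that $|\Psi_h(q)|\le w(h)$ for all $q$, and $\sum_{t=0}^{N-1}w(\bar o(t))\le1$ along every complete history.
\end{enumerate}
Condition C2 is a normalization. It holds for any average of effects that are bounded by one, and it places no bound on the weights inside $X_h$.

\begin{theorem}[Characterization of estimable causal effects]\label{thm:main}
Under C1 and C2, for every design and every $N$,
\[
E_q\{\hat\Psi-\bP(q)\}^2\le16\,\Gamma(q)\quad\text{for all }q,
\qquad\text{and}\qquad
\frac{\Gamma}{12}\le R\le4\sqrt\Gamma .
\]
Along any sequence of designs and parameters, a uniformly consistent estimator exists if and only if $\Gamma\to0$, and then $\hat\Psi$ is one. The interval $\hat\Psi\pm4\sqrt{\Gamma/\alpha}$ always has coverage at least $1-\alpha$.
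\end{theorem}

\begin{proof}
{\bf Lower bound.}
Take the mechanism $q$ and the cut $\tau$ of Lemma~\ref{lem:snell}. Let $q^+$ and $q^-$ agree with $q$ before $\tau$, and let them attain $\overline S(x)$ and $\underline S(x)$, respectively, at every cut point $x$. This is possible because distinct cut points involve disjoint sets of kernels. The event $\{\tau>t\}$ is determined by $\bO(t)$, so \eqref{linear} gives $E_{q^\pm}\bP_\tau(q^\pm)=E_{q^\pm}S(\tau)$. The cut point has the same law under $q$, $q^+$ and $q^-$. Conditioning on it and applying Lemma~\ref{lem:cut}, we obtain
\[
\Gamma=E_q\Delta(\tau)=E_q\{\bP_\tau(q^+)-\bP_\tau(q^-)\}\le12R.
\]

\noindent{\bf Martingale representation.}
Fix $q$, and write $E_t=E_q(\cdot\mid\bO(t))$ and $w_t=w(\bO(t))$. Let $Z_0=0$ and, for $t\ge1$,
\[
Z_t=E_tS(t)-\underline S(\bO(t-1),A(t)),\qquad
\bar Z_t=E_{t-1}Z_t,\qquad
M_t=\sum_{s=1}^t(Z_s-\bar Z_s).
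\]
Since $E_{t-1}S(t)=E_{t-1}S(t-1)+\Psi_{\bO(t-1)}(q)$, the sum telescopes to $M_N=\tilde\Psi-\bP(q)$.

A mechanism may put all its mass on the observed value of $L(t)$. Hence, for every $q'$, the number $E_{q'}\{S(t)\mid\bO(t)\}$ lies between $\underline S$ and $\overline S$ evaluated at $(\bO(t-1),A(t))$. In particular,
\begin{equation}\label{zdelta}
0\le Z_t\le\Delta(t).
\end{equation}
The minima defining $\underline S(h,a)$ for different $a$ can be attained by one mechanism. Therefore, for $0\le t<N$,
\[
\bar Z_{t+1}=\max_{q'}\,(E_q-E_{q'})\{S(t)+X_{\bO(t)}\mid\bO(t)\}\le Z_t+2w_t .
\]
Thus $\delta_t=Z_t+2w_t-\bar Z_{t+1}$ is nonnegative, and it is determined by $\bO(t)$. By induction on $t$,
\[
M_t+2\sum_{s<t}w_s=Z_t+\sum_{s<t}\delta_s,\qquad
M_t+2\sum_{s\le t}w_s=\bar Z_{t+1}+\sum_{s\le t}\delta_s,
\]
the second identity holding for $t<N$. Together with C2, these give
\begin{equation}\label{budget}
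Z_t\le M_t+2,\qquad\sum_{s\le t}\delta_s\le M_t+2 .
\end{equation}

\noindent{\bf Upper bound.}
Let $\sigma$ be the first $t$ with $M_t>2$, and $\sigma=N$ if there is none. Since $|\bP(q)|\le1$,
\[
\{\hat\Psi-\bP(q)\}^2\le\min(M_N^2,4)\le M_\sigma^2-(M_\sigma-2)_+^2\le M_\sigma^2-(Z_\sigma-4)_+^2 .
\]
For the middle step, note that its right side exceeds $4$ if $M_\sigma>2$, and that $\sigma=N$ otherwise. The last step uses \eqref{budget}. By orthogonality of martingale increments,
\[
E_qM_\sigma^2=E_q\sum_{t=1}^\sigma(Z_t^2-\bar Z_t^2)
\le E_q\Big\{Z_\sigma^2+\sum_{t=1}^{\sigma-1}(Z_t^2-\bar Z_{t+1}^2)\Big\}.
\]
Now $Z_t^2-\bar Z_{t+1}^2\le2Z_t(Z_t-\bar Z_{t+1})\le2Z_t\delta_t$, and $z^2-(z-4)_+^2\le8z$ for $z\ge0$. Combining these facts with \eqref{zdelta},
\[
E_q\{\hat\Psi-\bP(q)\}^2\le8E_q\Delta(\sigma)+2E_q\sum_{t=1}^{\sigma-1}\delta_t\Delta(t).
\]
The first term is at most $8\Gamma(q)$. For the second, let $\tau_y$ be the first $t\in\{1,\ldots,N-1\}$ with $\delta_1+\cdots+\delta_t>y$, and $N$ if there is none. This is a stopping time. By \eqref{budget} we have $\sum_{t<\sigma}\delta_t\le4$, so
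\[
\sum_{t=1}^{\sigma-1}\delta_t\Delta(t)\le\int_0^4\Delta(\tau_y)\,dy .
\]
The second term is therefore also at most $8\Gamma(q)$.

The bound on $R$ and the coverage follow from the Cauchy--Schwarz and Chebyshev inequalities. Since the target is bounded, uniformly consistent estimation is equivalent to $R\to0$.
\end{proof}

Neither exponent can be improved. The parameter $\epsilon E_qY(1)$ has $\Gamma=\epsilon$ and $R\le\epsilon$. Corollary~\ref{cor:horizon}(a) below gives parameters with $\Gamma\to0$ and $R$ of order $\sqrt\Gamma$.

Taking $\tau=1$ in Lemma~\ref{lem:cut} shows that data dependence is unavoidable. Every marginal parameter, linear or not, has $R\ge(\sup\Psi_\emptyset-\inf\Psi_\emptyset)/12$, whatever the design and the length of the series.

\section{Exact minimax estimation of recursive parameters}\label{sec:exact}

Theorem~\ref{thm:main} determines the minimax risk up to a square root. In this section we close that gap for a large class of parameters.

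\subsection{Statistical formulation}

{\bf Target parameter:}
Fix nonnegative functions $g^*(a\mid h)$, $\beta(h)$ and $\mu(h)$, and a real function $r(h)$. They represent an intervention, a discount, an averaging weight and a reward. We call $\bP$ \emph{recursive} if $\Psi_h(q)=\mu(h)V_q(h)$, where $V_q=0$ at complete histories and
\begin{equation}\label{bellman}
V_q(h)=\sum_{a,l}g^*(a\mid h)\,q(l\mid h,a)\,\{r(hal)+\beta(hal)V_q(hal)\}.
\end{equation}
We do not require $g^*$ to sum to one. Recursive parameters are linear.

A constant $\beta$ gives the average, over the observed contexts, of the discounted outcome under a sustained intervention. Every linear parameter on disjoint blocks is also recursive. To see this, take $g^*=g$. Let $\mu=1$ at the start of a block and $0$ elsewhere, and let $\beta=0$ at the end of a block and $1$ elsewhere. Let $r$ equal the block's $X_h$ at its end and $0$ elsewhere. This covers the single time-point, multiple time-point and adaptive-rule parameters of \cite{vdlm}, as well as blocks of random length.

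\medskip\noindent
{\bf Statistical model:}
For the exact result we allow restrictions on the mechanism. The conditions are:
\begin{enumerate}
\item[C3.] $\bP$ is recursive.
\item[C4.] The model is $\cQ=\prod_{|h|<N}\cQ_h$. Each $\cQ_h$ is a compact convex set of kernels $(q(l\mid h,a))_{a,l}$ that contains a strictly positive kernel.
\end{enumerate}
Condition C4 includes the unrestricted model. It also includes bounds on conditional moments, sign restrictions on one-step effects, and convex neighborhoods of a forecast computed from $h$.

\subsection{Defining the minimax estimator}

{\bf Loss function:}
Fix $\lambda>0$ and a statistic $B=B(\bO(N))$. The exponential risk of $T$ is
\[
\mathcal R(T)=\max_{q\in\cQ}\ \max_{\pm}\ E_q\exp\{\pm\lambda(\bP(q)-T)-B\}.
\]
By Markov's inequality, the interval $T\pm\{B+\log(2\mathcal R(T)/\alpha)\}/\lambda$ has coverage at least $1-\alpha$. The choice $B=0$ gives a fixed width, and other choices give data-dependent widths. The risk is convex and continuous in $T$. It is also coercive, because $\cQ$ contains a strictly positive mechanism. Let $T^*$ be a minimizer.

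\medskip\noindent
{\bf Least favorable pair:}
Let $(q^+,q^-)$ attain
\begin{equation}\label{Lambda}
\Lambda=\max_{q,q'\in\cQ}\ \sum_o\sqrt{p_q(o)p_{q'}(o)}\,
\exp\Big[\frac\lambda2\{\bP(q)(o)-\bP(q')(o)\}-B(o)\Big].
\end{equation}

\subsection{Analysis of the minimax estimator}

The main step is the following concavity property. For a probability distribution $\nu$ on complete histories, define
\[
J_\pm(\nu)=\max_{q\in\cQ}\{\pm\lambda E_\nu\bP(q)-\KL(\nu\,\|\,P_q)\}.
\]
These functions are finite by C4. They are upper semicontinuous, because $\cQ$ is compact and the maximand is jointly upper semicontinuous.

\begin{lemma}[Concavity]\label{lem:concave}
Suppose that C3 and C4 hold and that $g^*$, $\beta$ and $\mu$ are strictly positive. Then $J_+$ and $J_-$ are concave.
\end{lemma}

\begin{proof}
Write $\nu(h)$ for the $\nu$-probability of passing through $h$. Given $(\nu,q)$, define a \emph{flow} $m$ by $m(\emptyset)=0$ and
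\begin{equation}\label{flow}
m^+(h)=\beta(h)m(h)+\mu(h)\nu(h),\qquad
m(hal)=m^+(h)\,g^*(a\mid h)\,q(l\mid h,a).
\end{equation}
Multiply \eqref{bellman} by $m^+(h)$ and sum over $|h|<N$. The terms $\beta mV_q$ cancel, leaving
\begin{equation}\label{reward}
E_\nu\bP(q)=\sum_{|h|<N}\nu(h)\mu(h)V_q(h)=\sum_{h\ne\emptyset}m(h)r(h).
\end{equation}

Suppose that $\KL(\nu\,\|\,P_q)<\infty$. Along any $o$ with $\nu(o)>0$, the quantities $\nu$, $q$ and $m^+$ are positive, and so is $m$ except at $\emptyset$. Substitute $q=m(hal)/\{m^+(h)g^*\}$ into $p_q(o)$, and group the factors that belong to the same history. This gives
\begin{equation}\label{entropy}
\KL(\nu\,\|\,P_q)=\sum_{|o|=N}\nu(o)\log\frac{\nu(o)}{m(o)}
+\sum_{0<|h|<N}\nu(h)\log\Big\{\beta(h)+\mu(h)\frac{\nu(h)}{m(h)}\Big\}+E_\nu c .
\end{equation}
Here $c(o)=\log\mu(\emptyset)+\sum_t\log(g^*/g)(a(t)\mid\bar o(t-1))$, and terms with $\nu=0$ are zero.

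Each summand in \eqref{entropy} has the form $m\,\varphi(\nu/m)$, with $\varphi(x)=x\log x$ or $\varphi(x)=x\log(\beta+\mu x)$. Both functions are convex; the second has $\varphi''(x)=\mu(2\beta+\mu x)/(\beta+\mu x)^2$. Each summand is thus jointly convex on the cone $\{\nu\ge0,m>0\}\cup\{(0,0)\}$. By \eqref{reward} and \eqref{entropy}, the maximand in $J_\pm$ is a concave function of $(\nu,m)$.

It remains to show that the attainable pairs $(\nu,m)$ form a convex set. Let $(\nu_i,q_i)$, $i=1,2$, have finite divergence and flows $m_i$, and let $\alpha_1,\alpha_2>0$ sum to one. Put $\nu=\sum_i\alpha_i\nu_i$, $m=\sum_i\alpha_im_i$ and $m^+=\sum_i\alpha_im_i^+$. Define
\[
q(l\mid h,a)=\sum_i\frac{\alpha_im_i^+(h)}{m^+(h)}\,q_i(l\mid h,a),
\]
using any element of $\cQ_h$ when $m^+(h)=0$. Then $q\in\cQ$ by C4, and $(\nu,q,m)$ satisfies \eqref{flow}. If $\nu(o)>0$, then $m_i^+$ and $q_i$ are positive along $o$ for some $i$. Hence $p_q(o)>0$, and the divergence is finite.
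\end{proof}

\begin{theorem}[Exact minimax risk]\label{thm:exact}
Under C3 and C4, for every design, $N$, $\lambda$ and $B$,
\[
\min_T\mathcal R(T)=\Lambda .
\]
The laws $P_{q^+}$ and $P_{q^-}$ have the same support, and on it
\begin{equation}\label{opt}
T^*=\frac{\bP(q^+)+\bP(q^-)}2+\frac1{2\lambda}\sum_{t=1}^N\log\frac{q^+(L(t)\mid\bO(t-1),A(t))}{q^-(L(t)\mid\bO(t-1),A(t))}.
\end{equation}
\end{theorem}

\begin{proof}
For any $T$, let $f_\pm=p_{q^\pm}\exp\{\pm\lambda(\bP(q^\pm)-T)-B\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Lambda=\sum_o\sqrt{f_+f_-}\le\Big(\sum_of_+\sum_of_-\Big)^{1/2}\le\mathcal R(T).
\end{equation}

For the reverse inequality we may assume that $g^*$, $\beta$ and $\mu$ are strictly positive. Indeed, adding $\epsilon$ to each changes $\bP(q)(o)$ by an amount that tends to zero with $\epsilon$, uniformly in $(q,o)$. Both $\min\mathcal R$ and $\Lambda$ then change by factors that tend to one.

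We use the Gibbs formula $\log\sum_op(o)e^{f(o)}=\max_\nu\{E_\nu f-\KL(\nu\,\|\,p)\}$, which holds for any nonnegative mass function $p$. It gives
\[
F_\pm(T):=\max_{q\in\cQ}\log E_qe^{\pm\lambda(\bP(q)-T)-B}
=\max_\nu\{J_\pm(\nu)\mp\lambda E_\nu T-E_\nu B\}.
\]
Thus $F_+(T)+F_-(T)$ is the maximum over $(\nu,\nu')$ of
\[
J_+(\nu)+J_-(\nu')+\lambda(E_{\nu'}T-E_\nu T)-E_\nu B-E_{\nu'}B .
\]
This expression is affine in $T$. By Lemma~\ref{lem:concave} it is concave and upper semicontinuous in $(\nu,\nu')$, which ranges over a compact convex set. Under these conditions, Sion's minimax theorem \cite{sion} allows us to exchange $\inf_T$ and $\max_{\nu,\nu'}$. The infimum over $T$ is $-\infty$ unless $\nu=\nu'$, so
\begin{align*}
\inf_T(F_++F_-)&=\max_\nu\{J_+(\nu)+J_-(\nu)-2E_\nu B\}\\
&=2\max_{q,q'}\max_\nu\Big[E_\nu\Big\{\frac\lambda2(\bP(q)-\bP(q'))-B\Big\}-\KL\big(\nu\,\|\,\sqrt{p_qp_{q'}}\big)\Big]
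=2\log\Lambda .
\end{align*}
Adding a constant to $T$ shifts $F_+$ and $F_-$ by opposite amounts, so we can make them equal. Hence $\min\mathcal R=\Lambda$.

For $T=T^*$, both inequalities in \eqref{cs} are equalities. Then $f_+$ and $f_-$ are proportional and have the same sum. They are therefore equal, which gives \eqref{opt}.
\end{proof}

Formula \eqref{opt} is a plug-in estimator corrected by a log-likelihood ratio in a least favorable direction. It is an exact finite-sample counterpart of the influence-curve correction behind the TMLE.

An exponential moment can be dominated by histories of very small probability, so Theorem~\ref{thm:exact} does not directly give the rate in probability. The next theorem removes those histories. From here on the model is again unrestricted.

\begin{theorem}[Two mechanisms determine the minimax rate]\label{thm:rate}
Let $\bP$ be recursive. For every design and every $s>0$ there is an estimator $T$ such that
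\[
\sup_qP_q\big(|T-\bP(q)|>50sx\big)\le104\,\kappa(s)+7e^{-x}\qquad\text{for all }x>0 .
\]
\end{theorem}

\begin{proof}
Given a pair $(q,q')$, let $D(h,v)=\sum_{h\preceq u\preceq v}\{\Psi_u(q)-\Psi_u(q')\}$. Let $\cE_c(h)$ be the set of minimal histories $v\succeq h$ with $|D(h,v)|>c$. Write $p_q(v\mid h)$ for the probability of reaching $v$ from $h$, and $p_q(v)=p_q(v\mid\emptyset)$.

\medskip\noindent{\bf Step 1: a maximal inequality.} We claim that every pair satisfies
\begin{equation}\label{maximal}
\sum_{v\in\cE_{7s}(\emptyset)}p_q(v)\wedge p_{q'}(v)\le13\kappa(s).
\end{equation}
Let $\tau=|v|+1$ if the series passes through some $v\in\cE_{7s}(\emptyset)$, and $\tau=N$ otherwise. This is a cut. Let $\tilde q$ and $\tilde q'$ agree with $q$ and $q'$, respectively, before $\tau$, and let both equal one fixed mechanism from the cut onward. At each such $v$, at least one of the following holds:
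\[
|\bP_\tau(q)-\bP_\tau(\tilde q)|>3s,\qquad
|\bP_\tau(q')-\bP_\tau(\tilde q')|>3s,\qquad
|\bP_\tau(\tilde q)-\bP_\tau(\tilde q')|>s .
\]
By Lemma~\ref{lem:cut}, the first two cases contribute at most $6\kappa(s)$ each to \eqref{maximal}. In the third case, $|\bP(\tilde q)-\bP(\tilde q')|>s$ on every completion of $v$, and these completions have $P_{\tilde q}\wedge P_{\tilde q'}$-measure $p_q(v)\wedge p_{q'}(v)$. That case contributes at most $\kappa(s)$.

\medskip\noindent{\bf Step 2: bad histories are rarely reached.} Call $h$ \emph{bad} if some pair satisfies
\[
\sum_{v\in\cE_{14s}(h)}p_q(v\mid h)\wedge p_{q'}(v\mid h)>\tfrac18 .
\]
Let $\mathcal B$ be the set of minimal bad histories, and let $q_0$ be any mechanism. Form a pair $(q,q')$ that uses such a witnessing pair from each $h\in\mathcal B$ onward, and uses $q_0$ elsewhere.

If $h\in\mathcal B$ and $v\in\cE_{14s}(h)$, then $D(h,v)$ is a difference of two partial sums started at $\emptyset$. One of them exceeds $7s$ in absolute value, so $v$ has a prefix in $\cE_{7s}(\emptyset)$. No such $v$ is a prefix of another. Since a sum of minima is at most the minimum of the sums, \eqref{maximal} gives
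\[
\tfrac18\sum_{h\in\mathcal B}p_{q_0}(h)\le\sum_{h\in\mathcal B}\ \sum_{v\in\cE_{14s}(h)}p_q(v)\wedge p_{q'}(v)\le13\kappa(s).
\]
Under every mechanism, the series therefore reaches a bad history with probability at most $104\kappa(s)$.

\medskip\noindent{\bf Step 3: an exponential bound elsewhere.} Define $\bP^\circ$ by setting $\mu(h)=0$ whenever $h$ has a bad prefix. This parameter is recursive, and it equals $\bP$ unless a bad history is reached. Fix a pair $(q,q')$, let $D^\circ$ denote its partial sums for $\bP^\circ$, and take $\lambda=1/(50s)$. Put
\[
\Phi(h)=\sum_{o\succeq h}\sqrt{p_q(o\mid h)p_{q'}(o\mid h)}\,e^{\lambda D^\circ(h,o)/2},\qquad\Phi^*=\max_h\Phi(h).
\]
A history $u$ with $|D(u,u)|>14s$ is bad, so every increment of $D^\circ$ is at most $14s$ in absolute value. Suppose that $|D^\circ(h,\cdot)|$ first exceeds $14s$ at $v$. Then $|D^\circ(h,v)|\le28s$. Moreover, $v$ has no bad prefix, so $h$ is not bad and $v\in\cE_{14s}(h)$. Writing a product as a minimum times a maximum and applying the Cauchy--Schwarz inequality, we find for these $v$ that
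\[
\sum_v\sqrt{p_q(v\mid h)p_{q'}(v\mid h)}\le\sqrt{\tfrac18\cdot2}=\tfrac12 .
\]
Splitting $\Phi(h)$ according to whether such a $v$ is reached gives $\Phi(h)\le e^{7\lambda s}+\frac12e^{14\lambda s}\Phi^*$. Hence
\[
\Phi^*\le\frac{e^{0.14}}{1-e^{0.28}/2}<3.5 .
\]
By Theorem~\ref{thm:exact} with $B=0$, there is a $T$ with $P_q(|T-\bP^\circ(q)|>x/\lambda)\le7e^{-x}$ for all $q$ and $x$. Step 2 completes the proof.
\end{proof}

Call a rate $\epsilon_N$ \emph{attainable} if $\lim_{C\to\infty}\limsup_N\inf_T\sup_qP_q(|T-\bP(q)|>C\epsilon_N)=0$.

\begin{corollary}[Minimax rates]\label{cor:rate}
For recursive parameters under any sequence of designs, $\epsilon_N$ is attainable if and only if
\begin{equation}\label{rate}
\lim_{C\to\infty}\limsup_{N\to\infty}\kappa(C\epsilon_N)=0 .
\end{equation}
The same holds for a difference $\bP^1-\bP^0$ of recursive parameters whose interventions have disjoint supports at every history, such as always treating and never treating.
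\end{corollary}

\begin{proof}
The first claim, and necessity in the second, follow from \eqref{lecam} and Theorem~\ref{thm:rate}. For sufficiency in the second, let $\kappa^j$ be the function $\kappa$ of $\bP^j$. It is enough to show that $\kappa^j(s)^2\le2\kappa(s)$, since the two parts can then be estimated separately.

Fix $q,q'$ and the set $\Omega_1=\{o:|\bP^1(q)-\bP^1(q')|>s\}$. Kernels at treatments outside the support of the first intervention do not affect $\Omega_1$. As a function of one such pair of kernels $(k,k')$, the affinity $\sum_{\Omega_1}\sqrt{p_qp_{q'}}$ has the form $c+\sum_lc_l\sqrt{k(l)k'(l)}$ with $c_l\ge0$. It does not decrease if both kernels are replaced by the point mass at a maximizer of $c_l$.

Make all these replacements in turn. The new pair has the same value of $\bP^0$, so its minimum measure gives $\Omega_1$ mass at most $\kappa(s)$. By the Cauchy--Schwarz inequality, its affinity on $\Omega_1$ is at most $\sqrt{2\kappa(s)}$. This bounds the original affinity, and hence $(P_q\wedge P_{q'})(\Omega_1)$. The case $j=0$ is symmetric.
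\end{proof}

\subsection{Failure of the two-point bound without recursion}

Linearity alone does not give the conclusion of Corollary~\ref{cor:rate}.

\begin{proposition}\label{prop:fail}
There are parameters satisfying C1 and C2, under fair-coin randomization, for which \eqref{rate} holds with $\epsilon_N=N^{-3/4}$ although no rate $o(N^{-1/2})$ is attainable.
\end{proposition}

\begin{proof}
Let $N=K^2$, $A(t)\in\{-1,1\}$ and $L(t)=Y(t)$. Sums over $t$ below omit the multiples of $K$, and $t^+$ is the first multiple of $K$ after $t$. Define
\[
2N\bP(q)=\sum_t\big[E_q\{A(t)Y(t^+)\mid\bO(t)\}-E_q\{A(t)Y(t^+)\mid\bO(t-1)\}\big].
\]
Let $e_t(q)$, $e_t'(q)$ and $e_t''(q)$ be the conditional means of $Y(t^+)$ given $\bO(t-1)$, given $(\bO(t-1),A(t))$, and given $\bO(t)$. Since $A(t)$ is a fair sign,
\[
2N\bP(q)=\sum_tA(t)e_t(q)+U(q),\qquad U(q)=\sum_tA(t)\{e_t''(q)-e_t'(q)\}.
\]
The terms of $U(q)$ are orthogonal under $P_q$. Within a block, their variances sum to at most the variance of $Y(t^+)$. Hence $E_qU(q)^2\le K/4$.

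Fix $q,q'$ and let $D_t=e_t(q)-e_t(q')$. Given $\bO(t-1)$, the two laws of $(O(t),\ldots,O(t^+))$ have total variation distance at least $|D_t|$. Their affinity is therefore at most $\sqrt{1-D_t^2}\le e^{-D_t^2/2}$. For $t$ in one residue class $j$ modulo $K$ these segments are disjoint, so summing backward in time gives $\sum_o\sqrt{p_qp_{q'}}\exp(\sum_{t\equiv j}D_t^2/2)\le1$. Averaging over $j$ and using Jensen's inequality,
\[
\sum_o\sqrt{p_qp_{q'}}\exp\Big(\frac1{2K}\sum_tD_t^2\Big)\le1 .
\]
Thus $(P_q\wedge P_{q'})(\sum_tD_t^2>CK)\le e^{-C/2}$. Since $D_t$ is predictable, Chebyshev's inequality for the stopped martingale gives
\[
P_q\Big(\Big|\sum_tA(t)D_t\Big|>C\sqrt K,\ \sum_tD_t^2\le CK\Big)\le\frac1C .
\]
Bounding $U(q)$ under $P_q$ and $U(q')$ under $P_{q'}$, we conclude that
\[
\kappa\big(\tfrac32CN^{-3/4}\big)\le e^{-C/2}+C^{-1}+\tfrac12C^{-2}.
\]

For the lower bound, let $Y(bK)$, $b=1,\ldots,K$, be independent Bernoulli$(\vartheta_b)$ variables, unaffected by treatment, and let all other outcomes be zero. Give the $\vartheta_b$ independent uniform priors on $\{1/3,2/3\}$. Then $2N\bP=\sum_b\vartheta_b\Sigma_b$, where $\Sigma_b$ is the sum of the $K-1$ signs in block $b$. Given the data, the $\vartheta_b$ are independent, each with variance $2/81$. With probability tending to one, $\sum_b\Sigma_b^2\ge K^2/2$ and $\max_b|\Sigma_b|\le K^{3/4}$. By the Berry--Esseen theorem, the posterior law of $\bP$ is then asymptotically normal with standard deviation at least $N^{-1/2}/18$. Every interval of length $o(N^{-1/2})$ therefore has vanishing posterior probability.
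\end{proof}

\section{Single time-point interventions in an adaptive design}\label{sec:adaptive}

\subsection{Statistical formulation}

Let $d$ be a treatment rule, and let $N\Psi_h(q)$ be the mean of the next outcome given $h$ and the treatment $d(h)$. A design that learns a good rule may assign $d$ less and less often. As noted in \cite{vdlm}, positivity then fails and the comparison with $d$ is threatened. Write $g_t=g(d(\bO(t-1))\mid\bO(t-1))$. The leverage is
\[
\Delta(t)=\frac{I\{A(t)=d(\bO(t-1))\}}{Ng_t}.
\]

\subsection{Analysis of the minimax risk}

\begin{corollary}[Exact positivity condition]
The average mean outcome under $d$ has a uniformly consistent estimator if and only if, for every $C>0$,
\[
b_N(C):=\max_qE_q\Big[\frac1N\#\{t:g_t\le C/N\}\Big]\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
We have $E_q\{\Delta(t)\mid\bO(t-1)\}=1/N$ and $\Delta(\tau)\le1/C+\sum_t\Delta(t)I(g_t\le C/N)$. Hence $\Gamma\le1/C+b_N(C)$.

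Conversely, let $\sigma_j$ be the $j$th time at which $g_t\le C/N$ and the rule is followed, with $\sigma_j=\infty$ if there is none. The expected number of such times is at most $C$, so $P_q(\sigma_J\le N)\le C/J$. Also
\[
E_q\Big[\frac1N\#\{t\le\sigma_J\wedge N:g_t\le C/N\}\Big]=\sum_{j\le J}E_q\{\Delta(\sigma_j);\ \sigma_j\le N\}\le J\Gamma .
\]
Thus $b_N(C)\le J\Gamma+C/J$ for every $J$. Apply Theorem~\ref{thm:main}.
\end{proof}

In particular, it is enough to assign the comparison rule with probability $c_N/N$, where $c_N\to\infty$ arbitrarily slowly.

For any one-step mean or contrast, the maximum in \eqref{Lambda} can be taken one history at a time. The exact minimax risk is $\Lambda(\emptyset)$, where $\Lambda(o)=e^{-B(o)}$ and
\[
\Lambda(h)=\max_{k,k'\in\cQ_h}e^{\lambda\{\Psi_h(k)-\Psi_h(k')\}/2}\sum_{a,l}g(a\mid h)\sqrt{k(l\mid a)k'(l\mid a)}\,\Lambda(hal).
\]
This recursion is monotone in $\Lambda(hal)$. Suppose that each $g(\cdot\mid h)$ may be chosen from a compact set of positive distributions. Minimizing over that set at each step then gives an adaptive design that is exactly minimax for the exponential risk.

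\section{Multiple time-point interventions and long-term outcomes}\label{sec:long}

\subsection{Statistical formulation}

Let $K\le N/2$ and $n=N-K+1$. For $|h|=u<n$, let $n\Psi_h(q)$ be the mean of $Y(u+K)$ when an intervention $g^*$ is followed from $h$ onward. The other $\Psi_h$ are zero. The windows overlap, and carryover is unrestricted. Put $\rho(u,t)=\prod_{s=u+1}^t(g^*/g)(A(s)\mid\bO(s-1))$. The bounds $\overline S$ and $\underline S$ are attained by making all remaining outcomes one or zero, so
\begin{equation}\label{window}
\Delta(t)=\frac1n\sum_{0\le u<n}I(u<t\le u+K)\,\rho(u,t).
\end{equation}

\subsection{Analysis of the minimax risk}

\begin{corollary}[The longest estimable horizon]\label{cor:horizon}
In (a) and (b), let $\mathcal A=\{0,1\}$ and let $g^*$ always treat.
\begin{enumerate}
\item[(a)] Under fair-coin randomization, $R$ is of order $\min\{1,\sqrt{2^K/N}\}$.
\item[(b)] Under every design, $R\ge c\sqrt{K/N}$ for a universal $c>0$. This order is attained by the design that starts with a fair coin and then switches treatment with probability $1/(2K)$ at each step.
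\item[(c)] Let $g\ne g^*$ be fixed distributions on $\mathcal A$, and let $K=\lceil b\log N\rceil$ with $b>0$. A uniformly consistent estimator exists if $b\,\KL(g^*\|g)<1$, and none exists if $b\,\KL(g^*\|g)>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), \eqref{window} gives $\Delta(t)\le2^{K+1}/n$. In (b), only windows that start within the current run of treatments contribute. Since $(1-1/(2K))^K\ge1/2$, a window that starts with the run has $\rho\le4K$, and every other window has $\rho\le2$. Hence $\Delta(t)\le6K/n$. Theorem~\ref{thm:main} gives both upper bounds.

For the lower bounds, we use two mechanisms whose targets are the constants $1/2\pm\epsilon$, holding the covariates fixed. In (a), let $Y(t)$ have mean $1/2\pm\epsilon$ if the latest $K$ treatments are all one, and mean $1/2$ otherwise. In (b), draw an outcome with mean $1/2\pm\epsilon$ at times $1,K+1,2K+1,\ldots$, and repeat it in between. The expected number of draws that differ in law is at most $n_0=N2^{-K}$ in (a) and $n_0=\lceil N/K\rceil$ in (b). With $\epsilon=\min(1,n_0^{-1/2})/7$, the Kullback--Leibler divergence is at most $22n_0\epsilon^2<1/2$. Pinsker's inequality and \eqref{lecam} give $R\ge\epsilon/2$.

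For (c), let $P^{(u)}$ be the law under which $g$ is used up to time $u$ and $g^*$ afterwards. By a change of measure,
\[
E_q\Delta(\tau)=\frac1n\sum_{u<n}P^{(u)}(u<\tau\le u+K).
\]
Under $P^{(u)}$, the process $k\mapsto\log\rho(u,u+k)$ is a random walk with drift $\KL(g^*\|g)>0$, and its law does not depend on $u$ or $q$.

If $b\,\KL(g^*\|g)<\eta<1$, split the terms of \eqref{window} according to whether $\rho(u,\tau)\le N^\eta$. This gives
\[
\Gamma\le\frac{KN^\eta}n+P^{(0)}\Big(\max_{k\le K}\rho(0,k)>N^\eta\Big),
\]
which tends to zero by the strong law of large numbers.

If $1<\eta<b\,\KL(g^*\|g)$, let $\tau$ be the first $t\ge K$ with $\rho(t-K,t)>N^\eta$, and $N$ if there is none. Markov's inequality and a union bound give $P^{(u)}(\tau\le u)\le N^{1-\eta}$. The law of large numbers gives $P^{(u)}(\tau\le u+K)\to1$ uniformly in $u$. Hence $\Gamma\to1$. Theorem~\ref{thm:main} settles both cases.
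\end{proof}

The benefit of slow switching in (b) is familiar from switchback experiments with bounded carryover \cite{bsz}. The threshold in (c) parallels that of Chatterjee and Diaconis \cite{cd} for importance sampling, but here it applies to all estimators.

The horizon need not be bounded. For a constant $\beta\in[0,1)$, let $N\Psi_h$ be the mean of $(1-\beta)\sum_{k=1}^{N-|h|}\beta^{k-1}Y(|h|+k)$ under sustained treatment from $h$. As in \eqref{window}, $\Delta(t)\le F(t)/N$, where
\[
F(0)=0,\qquad F(t)=\rho(t-1,t)\{1+\beta F(t-1)\}.
\]
Start with a fair coin and switch treatment with probability $(1-\beta)/2$. Induction then gives $F(t)\le2/(1-\beta)$, so Theorem~\ref{thm:main} yields
\[
\sup_qE_q\{\hat\Psi-\bP(q)\}^2\le\frac{32}{N(1-\beta)} .
\]
The same design gives the same bound for sustained control. The discounted long-term effect can thus be estimated at rate $N^{-1/2}$ without any Markov or mixing assumption.

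\section{Discussion}\label{sec:disc}

Sequential randomization of one unit permits uniformly consistent estimation of a linear causal parameter exactly when the expected leverage vanishes, uniformly over mechanisms and stopping times. Poor overlap and long horizons matter only through this condition. It confirms the choice of data-dependent targets in \cite{vdlm}, since no nontrivial marginal parameter is estimable. It also makes precise the restriction to short-term outcomes: the horizon can be of order $\log N$ under independent randomization, and can be any $o(N)$ under a suitable design.

The results have several limits. For linear parameters outside Corollary~\ref{cor:rate}, we determine the risk in general only between $\Gamma$ and $\sqrt\Gamma$, and Proposition~\ref{prop:fail} shows that a full theory of their rates must compare more than two mechanisms. The lower bound of Theorem~\ref{thm:main} concerns unrestricted mechanisms. With mixing and a learnable outcome regression, more parameters are estimable, and the TMLE can have smaller variance than $\hat\Psi$. We have assumed finite sample spaces and a known design, and each context-specific question must be fixed when its context occurs. Finally, $\Gamma$ and $\Lambda$ are defined on the tree of histories. Computing them for large $N$ requires a formula such as \eqref{window}, or a problem that depends on the past only through a small state.

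\begin{thebibliography}{99}\small
\bibitem{ba} G.~W. Basse and E.~M. Airoldi. Limitations of design-based causal inference and A/B testing under arbitrary and network interference. \emph{Sociological Methodology}, 48, 2018.
\bibitem{bibaut} A.~Bibaut, M.~Petersen, N.~Vlassis, M.~Dimakopoulou and M.~van der Laan. Sequential causal inference in a single world of connected units. arXiv:2101.07380, 2021.
\bibitem{bs} I.~Bojinov and N.~Shephard. Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association}, 114, 2019.
\bibitem{bsz} I.~Bojinov, D.~Simchi-Levi and J.~Zhao. Design and analysis of switchback experiments. \emph{Management Science}, 69, 2023.
\bibitem{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.
\bibitem{dl} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
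\bibitem{garsia} A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{hw} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023.
\bibitem{jn} A.~B. Juditsky and A.~S. Nemirovski. Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37:2278--2300, 2009.
\bibitem{ku} N.~Kallus and M.~Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70, 2022.
\bibitem{khs} V.~Kandiros, C.~Harshaw and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{ka} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{lm} J.~Lee and C.~Ma. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.
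\bibitem{mbv} I.~Malenica, A.~Bibaut and M.~van der Laan. Adaptive sequential design for a single time-series. arXiv:2102.00102, 2021.
\bibitem{manski} C.~F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80, 1990.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{robins} J.~Robins. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7, 1986.
\bibitem{rrz} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 1994.
\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{sdt} T.~Sudijono, E.~Dobriban and E.~Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
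\bibitem{smw} R.~S. Sutton, A.~R. Mahmood and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{vdlm} M.~van der Laan and I.~Malenica. Robust estimation of data-dependent causal effects based on observing a single time-series. arXiv:1809.00734, 2018.
\bibitem{ws} I.~Waudby-Smith, L.~Wu, A.~Ramdas, N.~Karampatziakis and P.~Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS Journal of Data Science}, 1, 2024.
\end{thebibliography}

\end{document}
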